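# On efficient estimation of densities for sums of high powers of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the density of $|X_1|^\nu+\dots+|X_m|^\nu$ at a point $z>0$. The observations have a density of bounded variation, and the density of $|X_1|$ has a positive right limit at $0$ and a positive left limit at $z^{1/\nu}$. The parametric rate is then lost for $\nu\ge 2(m-1)$. Efficiency of a local U-statistic is known for $m=\nu=2$. We extend that result to $\nu=2(m-1)$ and give an efficiency theory for all larger exponents, where the limit experiment is Poisson and the optimal rate is $n^{(m-1)/\nu}$. For these exponents an undersmoothed local U-statistic has a stable limit law, which is smallest in convex order among asymptotically unbiased estimators. We also identify the exact local minimax constant, for squared error and bounded relative perturbations of the density, as the value of a Poisson problem. No local U-statistic with a fixed bounded, compactly supported kernel and non-random bandwidth attains it. A nonlinear correction comes arbitrarily close, and attains it if the two limits are approached at a Hölder rate.

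**Key words:** Poisson limit experiment, stable law, convex order, local asymptotic minimax risk

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$, and let $p$ be the density of a symmetric function $q(X_1,\dots,X_m)$ of $m\ge2$ observations. The estimator of Frees (1994) for $p(z)$ is the local U-statistic

$$\hat p_b(z)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}k_b\big(z-q(X_{i_1},\dots,X_{i_m})\big),\qquad k_b(x)=k(x/b)/b .$$

In this paper a kernel $k$ is a bounded function that vanishes outside $[-1,1]$ and has integral one, and bandwidths $b=b_n$ are non-random and tend to zero. The root-$n$ theory of the estimator was developed further by Schick and Wefelmeyer (2004) and Giné and Mason (2007). It needs a finite second moment for the conditional density of $q(X_1,\dots,X_m)$ at $z$ given $X_1$. Müller, Schick and Wefelmeyer (2013) collect examples in which this moment is infinite.

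We study $q(x_1,\dots,x_m)=|x_1|^\nu+\dots+|x_m|^\nu$. Put

$$\beta=1/\nu,\qquad \alpha=(m-1)/\nu .$$

Let $h$ be the density of $|X_1|$, so that $|X_1|^\nu$ has density $g(y)=\beta y^{\beta-1}h(y^\beta)$ for $y>0$. We fix $z>0$ and assume the following throughout.

**(A)** The density $f$ has bounded variation, and $h(0+)$ and $\lambda=g(z-)$ are positive.

Under (A) the second moment is infinite exactly when $\alpha\le1/2$. The closest earlier results for this range are those of Schick and Wefelmeyer (2009a, 2009b, 2012).

**Theorem 1** (Schick and Wefelmeyer). *Assume (A), let $m=2$, and let $k$ be continuously differentiable. If $\nu=2$ and $b\sim\sqrt{\log n}/n$, then*

$$\sqrt{n/\log n}\,\big(\hat p_b(z)-p(z)\big)\xrightarrow{d}N\big(0,h^2(0+)\lambda\big),$$

*and $\hat p_b(z)$ is regular and efficient along a locally asymptotically normal submodel. If $\nu>2$ and $b\sim1/n$, then $\hat p_b(z)-p(z)=O_P(n^{-1/\nu})$.*

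For $\nu>2$ this gives neither a limit law nor a lower bound. We treat all $m\ge2$ and all $\alpha\le1/2$. Our results involve the constant

$$A=\frac{m\,\big(h(0+)\Gamma(1+\beta)\big)^{m-1}}{\Gamma(\alpha)} .$$

Section 2 contains the expansions we need. In Section 3 we extend the efficiency statement of Theorem 1 to every $m$ with $\alpha=1/2$, using the truncation argument of Schick and Wefelmeyer (2012).

Our main results concern $\alpha<1/2$. The relevant local model then has a Poisson limit, and the two customary meanings of efficiency lead to different estimators. In Section 4 we show that an undersmoothed local U-statistic has a stable limit law, and that no asymptotically unbiased estimator has a better limit law for any convex loss. In Section 5 we admit all estimators. Consider the densities whose relative deviation from $f$ is at most $\delta\in(0,1)$ and whose $L_1$-distance from $f$ is at most $n^{-1/2}$. We show that the minimax mean squared error over this set is

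$$\big(R+o(1)\big)A^2\lambda^{2-2\alpha}n^{-2\alpha},$$

where $R\in(0,\infty)$ depends only on $\alpha$ and $\delta$. The constant $R$ is the value of a Poisson estimation problem. We give bounds for it, but no closed form. Every local U-statistic has a strictly larger constant. We construct corrected estimators, not depending on $f$, that come arbitrarily close to $R$. One of them attains $R$ whenever the limits in (A) are approached at a Hölder rate.

Several of the ideas have classical sources. The completeness argument in Section 4 is that of Lehmann and Scheffé (1950), and our notion of asymptotic unbiasedness is adapted from Hirano and Porter (2012). For the derivation of stable limits from point processes see Resnick (2007). The passage to a limit experiment follows Le Cam (1986); Low (1992) used rescaling to a white noise model for minimax problems of a similar kind. Sacks and Strawderman (1982) showed that linear minimax estimators of functionals can be improved by nonlinear ones.

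## 2. Expansions

In this section we linearize the functional and the estimator, for $\alpha\le1/2$. Write $Y_j=|X_j|^\nu$, and let $Y$ denote a generic copy. We abbreviate $E\varphi(Y)$ to $E\varphi$. The letter $C$ stands for constants that may depend on $f,z,m,\nu,k$, and later on $\delta$.

Let $g_j$ be the $j$-fold convolution of $g$, so that $p=g_m$. Rescaling the variables in the convolution integral gives, for $u>0$,

$$g_{m-1}(u)=u^{\alpha-1}H(u),\qquad H(u)=\beta^{m-1}\int\prod_{i=1}^{m-1}s_i^{\beta-1}h\big((us_i)^\beta\big)\,ds .$$

The integral extends over the simplex $s_1+\dots+s_{m-1}=1$. For $m=2$ the formula reads $H(u)=\beta h(u^\beta)$. The function $H$ is a mixture, under a finite measure, of functions with uniformly bounded supremum and variation. Hence $H$ is bounded and of bounded variation. Dirichlet's integral gives $mH(0+)=A$.

Set $\psi_t(y)=mg_{m-1}(t-y)$ and $\psi=\psi_z$. Then $E\psi_t=mp(t)$. Since $g$ is bounded on $[z/2,2z]$, we have for $0<v\le z/2$

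$$E\psi\mathbf 1[Y\ge z-v]\le Cv^\alpha \tag{2.1}$$

and, if $\alpha<1/2$,

$$E\psi^2\mathbf 1[Y<z-v]\le C\,E(z-Y)^{2\alpha-2}\mathbf 1[Y<z-v]\le Cv^{2\alpha-1}. \tag{2.2}$$

If $\alpha=1/2$, the left side of (2.2) is asymptotic to $A^2\lambda\log(1/v)$ as $v\downarrow0$.

We first show that

$$E|\psi_t-\psi|\le C|t-z|^\alpha,\qquad |t-z|\le z/4 . \tag{2.3}$$

Let $s=t-z$. For a function $F$ with total variation $V$ and a measure $\mu$, Fubini's theorem yields

$$\int|F(u+s)-F(u)|\,\mu(du)\le V\sup_x\mu\big([x,x+|s|]\big). \tag{2.4}$$

The contribution of $\{Y>z/2\}$ to (2.3) is at most

$$C\int_{-|s|}^{z/2}|g_{m-1}(u+s)-g_{m-1}(u)|\,du .$$

The part with $u\le2|s|$ is at most $C\int_0^{3|s|}u^{\alpha-1}du$. For the remaining part we use (2.4) and the fact that $g_{m-1}$ has variation at most $C|s|^{\alpha-1}$ on $[|s|,z]$. Both parts are thus bounded by $C|s|^\alpha$.

On $\{Y\le z/2\}$ the arguments of $g_{m-1}$ lie in $[z/4,5z/4]$. With $J(u)=ug_{m-1}(u)$, the contribution of this event is therefore at most

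$$C|s|+C\,E|J(t-Y)-J(z-Y)| .$$

The function $G(y)=yg(y)$ has bounded variation on $(-\infty,2z]$. Symmetry of the convolution integral gives $J(u)=(m-1)EG(u-Y_1-\dots-Y_{m-2})$. Hence the last expectation is at most $(m-1)E|G(t-W)-G(z-W)|$, where $W$ has density $g_{m-1}$. An interval of length $|s|$ contains $W$ with probability at most $C|s|^\alpha$. Another application of (2.4) completes the proof of (2.3). In particular, $p$ is bounded on $[3z/4,5z/4]$.

Next we perturb $f$. Let $\chi$ be measurable with $|\chi|\le1$ and $E\chi=0$. Write $P_\chi$ for the law of the sample under the density

$$f(x)\big(1+\chi(|x|^\nu)\big),$$

and $E_\chi$, $p_\chi$, $\psi_t^\chi$ for the corresponding versions of $E$, $p$, $\psi_t$. The unperturbed law is $P$. A perturbation that also depends on the sign of $x$ acts on the law of $Y$ through its conditional expectation given $Y$, so our upper bounds cover such perturbations as well. We have

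$$|p_\chi(t)-p(t)-E\psi_t\chi|\le C\,E|\chi|,\qquad |t-z|\le z/4, \tag{2.5}$$

$$\int|\psi_t^\chi(y)-\psi_t(y)|\,dy\le m(m-1)E|\chi| . \tag{2.6}$$

Inequality (2.6) follows by exchanging one convolution factor at a time. For (2.5), expand $\prod_i(1+\chi(y_i))$ in the convolution integral over $y_1+\dots+y_m=t$. The terms with at most one factor $\chi$ give $p(t)+E\psi_t\chi$. In every other term, one of the first two factors $\chi$ has its argument in $[0,t/2]$. Such a term is bounded in absolute value by

$$2\int_0^{t/2}|\chi(y)|\,g_{m-1}(t-y)g(y)\,dy\le C\,E|\chi| .$$

Finally we recall the projection of Hoeffding (1948). Let $U$ be a U-statistic of order $m$ with symmetric kernel $K$, and put $K_1(y)=mEK(y,Y_2,\dots,Y_m)$. Then

$$U-EU=\frac1n\sum_{j=1}^n\big(K_1(Y_j)-EK_1\big)+D,\qquad ED^2\le C_mn^{-2}EK^2, \tag{2.7}$$

and $D$ is uncorrelated with the sum. For $U=\hat p_b(z)$ we have $EK^2\le C/b$, and $K_1$ equals

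$$\bar\psi_b=\int\psi_{z-bs}\,k(s)\,ds .$$

By (2.3), both $E|\bar\psi_b-\psi|$ and the bias of $\hat p_b(z)$ are $O(b^\alpha)$. We have proved the following expansion.

**Theorem 2.** *Assume (A) and $\alpha\le1/2$. Then, for $b\le z/4$,*

$$E\Big|\hat p_b(z)-p(z)-\frac1n\sum_{j=1}^n\big(\psi(Y_j)-E\psi\big)\Big|\le C\Big(b^\alpha+\frac1{n\sqrt b}\Big).$$

## 3. Normal limit

In this section $\alpha=1/2$ and $a_n=\big(n/(A^2\lambda\log n)\big)^{1/2}$. Call a sequence $\chi_n$ *small* if $E\chi_n=0$, $\sup|\chi_n|\to0$, and $nE\chi_n^2$ is bounded. The likelihood ratio then has bounded second moment $(1+E\chi_n^2)^n$, so $P_{\chi_n}$ is contiguous to $P$. An estimator $T_n$ is *regular* if $a_n(T_n-p_{\chi_n}(z))$ has the same limit law under $P_{\chi_n}$ for all small sequences.

Put $\varphi_n(y)=\psi(y)\mathbf 1[y<z-1/n]$ and $\zeta_n=(a_n/n)(\varphi_n-E\varphi_n)$. From Section 2,

$$\sup|\zeta_n|=O\big((\log n)^{-1/2}\big),\qquad nE\zeta_n^2\to1,\qquad a_nE|\psi-\varphi_n|\to0 .$$

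A small sequence satisfies $E|\chi_n|=O(n^{-1/2})=o(1/a_n)$. Therefore (2.5) gives

$$a_n\big(p_{\chi_n}(z)-p(z)\big)=nE\zeta_n\chi_n+o(1)=nE_{\chi_n}\zeta_n+o(1). \tag{3.1}$$

For $\chi_n=t\zeta_n$ the right side tends to $t$, and the perturbed density satisfies (A) for large $n$. By a Taylor expansion, the log-likelihood ratio is $t\sum_j\zeta_n(Y_j)-t^2/2+o_P(1)$. By Lindeberg's theorem the sum is asymptotically standard normal. Thus the submodel is locally asymptotically normal with unit information. The convolution theorem (Bickel et al., 1998) now says that the limit law of a regular estimator is a convolution of $N(0,1)$ with another law. A regular estimator with limit $N(0,1)$ is called *efficient*.

Suppose that $nb\log n\to\infty$ and $nb/\log n\to0$. Theorem 2 gives $a_n(\hat p_b(z)-p(z))=\sum_j\zeta_n(Y_j)+o_P(1)$. For a small sequence $\chi_n$, contiguity and (3.1) turn this into

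$$a_n\big(\hat p_b(z)-p_{\chi_n}(z)\big)=\sum_{j=1}^n\big(\zeta_n(Y_j)-E_{\chi_n}\zeta_n\big)+o_{P_{\chi_n}}(1).$$

The summands tend to zero uniformly. Their total variance under $P_{\chi_n}$ tends to one, because $\sup|\chi_n|\to0$ and $E_{\chi_n}\zeta_n=O(1/n)$. Lindeberg's theorem gives the following result, which contains the first part of Theorem 1.

**Theorem 3.** *Assume (A) and $\nu=2(m-1)$. If $nb\log n\to\infty$ and $nb/\log n\to0$, then*

$$\sqrt{n/\log n}\,\big(\hat p_b(z)-p(z)\big)\xrightarrow{d}N(0,A^2\lambda),$$

*and $\hat p_b(z)$ is regular and efficient.*

## 4. Stable limit

For the rest of the paper we take $\alpha<1/2$, fix $\delta\in(0,1)$, and set

$$a_n=\frac{n^\alpha}{A\lambda^{1-\alpha}} .$$

We begin with the local model. Let $\Theta_r$ be the set of step functions $\theta:(0,\infty)\to[1-\delta,1+\delta]$ that have finitely many steps and equal one on $(r,\infty)$. Let $\Theta=\bigcup_r\Theta_r$. Write $Q_\theta$ for the law of a Poisson process $N$ on $(0,\infty)$ with intensity $\theta$. Its density with respect to $Q_1$ is

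$$Z_\theta(N)=\exp\Big(\int\log\theta\,dN-\int(\theta-1)\,du\Big).$$

Put

$$\kappa(\theta)=\int_0^\infty u^{\alpha-1}\big(\theta(u)-1\big)\,du .$$

This functional is unbounded on $\Theta$. For $\theta\in\Theta$ define

$$\chi_{n,\theta}(y)=\big(\theta(n\lambda(z-y))-1\big)\mathbf 1[y<z]-c_{n,\theta}\mathbf 1[y\le z/2], \tag{4.1}$$

with $c_{n,\theta}$ chosen so that $E\chi_{n,\theta}=0$. Then $nc_{n,\theta}P(Y\le z/2)\to\int(\theta-1)\,du$. Hence $E|\chi_{n,\theta}|=O(1/n)$, and $|\chi_{n,\theta}|\le\delta$ for large $n$. The perturbed densities satisfy (A), and their variation is bounded in $n$. We use the subscript $n,\theta$ in place of $\chi_{n,\theta}$.

Let $N_n$ be the point process formed by the positive values of $U_{nj}=n\lambda(z-Y_j)$, $j=1,\dots,n$. We use two standard bounds on the total variation distance.

(P1) The restriction of a sample of size $n$ to a set of probability $\pi$ is within $n\pi^2$ of the Poisson process with the same mean measure.

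(P2) The distance between two Poisson processes is at most the $L_1$-distance between their intensities.

Under $P_{n,\theta}$, the mean measure of $N_n$ on $(0,r]$ eventually has density $\theta(u)g(z-u/(n\lambda))/\lambda$. This converges uniformly to $\theta$. So the law of $N_n$ on $(0,r]$ converges in total variation to that of $N$ under $Q_\theta$.

For large $n$, the likelihood ratio $dP_{n,\theta}/dP$ is the product of $\exp(\int\log\theta\,dN_n)$ and $(1-c_{n,\theta})^{\#\{j:Y_j\le z/2\}}$. The first factor has second moment $(1+O(1/n))^n$. The second is bounded and converges in probability to $\exp(-\int(\theta-1)\,du)$. Finally,

$$\frac{a_n}n\,\psi\Big(z-\frac u{n\lambda}\Big)=u^{\alpha-1}\frac{H(u/(n\lambda))}{H(0+)}, \tag{4.2}$$

so that $a_nE\psi\chi_{n,\theta}\to\kappa(\theta)$. Together with (2.5), these facts give a substitute for local asymptotic normality.

**Theorem 4.** *Assume (A) and $\nu>2(m-1)$. For the local model (4.1) and every $\theta\in\Theta$,*

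$$E\Big|\frac{dP_{n,\theta}}{dP}-Z_\theta(N_n)\Big|\to0,\qquad a_n\big(p_{n,\theta}(z)-p(z)\big)\to\kappa(\theta).$$

*On each interval $(0,r]$, the law of $N_n$ under $P_{n,\theta}$ converges to $Q_\theta$ in total variation.*

The laws $P_{n,\theta}$ are contiguous to $P$. If $\kappa(\theta)\ne0$, no estimator can therefore have an error of smaller order than $n^{-\alpha}$ in probability under both. In particular, the rate $n^{-1/\nu}$ in Theorem 1 cannot be improved.

We now derive the limit of

$$S_n=\frac{a_n}n\sum_{j=1}^n\big(\psi(Y_j)-E\psi\big).$$

Split $S_n$ into the centered contributions of $\{0<U_{nj}\le r\}$ and $\{U_{nj}>r\}$. By (2.1) the first has $L_1$-norm at most $Cr^\alpha$. By (2.2) the second has variance at most $Cr^{2\alpha-1}$. Taking $r$ small shows that $S_n$ is uniformly integrable. By (4.2), the first contribution differs from $\int_0^ru^{\alpha-1}(dN_n-du)$ by a term that tends to zero in $L_1$. Letting $n\to\infty$ and then $r\to\infty$, we obtain $(N_n,S_n)\xrightarrow{d}(N,S)$ under $P$, where $N$ has law $Q_1$ and

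$$S=\lim_{r\to\infty}\int_0^ru^{\alpha-1}(dN-du).$$

Here point processes carry the vague topology on $[0,\infty)$. The variable $S$ is centered and stable with index $\gamma=1/(1-\alpha)\in(1,2)$. Its Laplace transform is

$$Ee^{-tS}=\exp\Big(\frac{\Gamma(2-\gamma)}{\gamma-1}\,t^\gamma\Big),\qquad t\ge0 .$$

Under $Q_\theta$ it has mean $\kappa(\theta)$. If

$$nb\to0\qquad\text{and}\qquad n^{2-2\alpha}b\to\infty, \tag{4.3}$$

then Theorem 2 shows that $a_n(\hat p_b(z)-p(z))-S_n\to0$ in $L_1(P)$.

Call an estimator $T_n$ *asymptotically unbiased* if, for each $\theta\in\Theta$, the sequence $a_n(T_n-p_{n,\theta}(z))$ is tight under $P_{n,\theta}$ and all its weak limit points have mean zero. The number $\delta$ in the definition of $\Theta$ may be arbitrarily small.

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). It says that if a statistic and the likelihood ratio converge jointly to $(W,Z)$ with $EZ=1$, then under the alternatives the statistic has limit law $B\mapsto E\mathbf 1_B(W)Z$. Under (4.3), the limit of $a_n(\hat p_b(z)-p_{n,\theta}(z))$ under $P_{n,\theta}$ is thus the law of $S-\kappa(\theta)$ under $Q_\theta$. So $\hat p_b(z)$ is asymptotically unbiased.

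Now let $T_n$ be any asymptotically unbiased estimator, and put $L_n=a_n(T_n-p(z))$. Every subsequence has a further subsequence along which $(L_n,N_n,S_n)\xrightarrow{d}(L,N,S)$ under $P$. The third lemma gives $ELZ_\theta(N)=\kappa(\theta)=ESZ_\theta(N)$, and both expectations exist. Hence

$$E(L-S)Z_\theta(N)=0,\qquad\theta\in\Theta .$$

Partition $(0,r]$ into intervals $I_1,\dots,I_d$, and let $\theta$ take the value $\theta_i$ on $I_i$. Then

$$\sum_{j_1,\dots,j_d\ge0}E\big[(L-S)\mathbf 1[N(I_1)=j_1,\dots,N(I_d)=j_d]\big]\,\theta_1^{j_1}\cdots\theta_d^{j_d}=0 .$$

This power series converges absolutely and vanishes on $[1-\delta,1+\delta]^d$, so all its coefficients are zero. The events determined by finitely many such counts form an algebra that generates the sigma-field of $N$. We conclude that $E(L\mid N)=S$.

Jensen's inequality now gives $Ew(L)\ge Ew(S)$ for convex $w$. If $L$ has the same law as $S$, equality holds for the strictly convex function $w(x)=\sqrt{1+x^2}$. This forces $L=S$ almost surely, and so $L_n-S_n\to0$ in probability along the subsequence. We arrive at our first main result.

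**Theorem 5.** *Assume (A) and $\nu>2(m-1)$, and let $b$ satisfy (4.3).*

*(a) The estimator $\hat p_b(z)$ is asymptotically unbiased. Under $P$, the sequence $a_n(\hat p_b(z)-p(z))$ is uniformly integrable and converges in distribution to $S$.*

*(b) Let $T_n$ be asymptotically unbiased. Every weak limit point of $a_n(T_n-p(z))$ under $P$ is the law of $S+M$ for some $M$ with $E(M\mid S)=0$. Consequently, for every convex $w:\mathbb R\to[0,\infty)$,*

$$\liminf_{n\to\infty}Ew\big(a_n(T_n-p(z))\big)\ge Ew(S).$$

*(c) If $T_n$ is asymptotically unbiased and $a_n(T_n-p(z))\xrightarrow{d}S$ under $P$, then $T_n-\hat p_b(z)=o_P(n^{-\alpha})$.*

## 5. Minimax risk

Since $S$ has infinite variance, Theorem 5 shows that an estimator with mean squared error $O(n^{-2\alpha})$ cannot be asymptotically unbiased. In this section we admit all estimators. Define

$$\mathscr U_n=\big\{\chi:\ E\chi=0,\ |\chi|\le\delta,\ E|\chi|\le n^{-1/2}\big\},\qquad M_n(T)=a_n^2\sup_{\chi\in\mathscr U_n}E_\chi\big(T-p_\chi(z)\big)^2 .$$

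No smoothness is required of $\chi$.

We first describe the limit problem. For a function $\tau$ of the restriction of $N$ to $(0,r]$, set

$$\rho(\tau,\theta)=\int\big(\tau-\kappa(\theta)\big)^2dQ_\theta,\qquad R_r=\inf_\tau\sup_{\theta\in\Theta_r}\rho(\tau,\theta).$$

Clipping allows us to assume $|\tau|\le\delta r^\alpha/\alpha$. For each $\theta$ and $c$, the functions of this kind with $\rho(\tau,\theta)\le c$ form a closed, bounded and convex subset of $L_2(Q_1)$, which is therefore weakly compact. The finite intersection property has two consequences. First, the infimum $R_r$ is attained by some $\tau_r$ with $|\tau_r|\le\delta r^\alpha/\alpha$. Second, $R_r$ is the supremum of the minimax risks over the finite subsets of $\Theta_r$. By (P2), the bound $\rho(\tau_r,\theta)\le R_r$ extends from step functions to all measurable $\theta:(0,r]\to[1-\delta,1+\delta]$, continued by one beyond $r$.

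Conditioning on the restriction to $(0,r]$ shows that $R_r\le R_{r'}$ for $r<r'$. The estimator $\tau_r+\int_r^{r'}u^{\alpha-1}(dN-du)$ gives a bound in the other direction, because the added term is independent of $\tau_r$ and unbiased for the remaining part of $\kappa$. Hence $R=\lim_{r\to\infty}R_r$ exists, and

$$R_r\le R\le R_r+\frac{2r^{2\alpha-1}}{1-2\alpha}.$$

Take $r=\delta^{-2}$ and let $\theta=1+\delta$ on $(0,r]$. Then $\kappa(\theta)=\delta^{1-2\alpha}/\alpha$ and $\int Z_\theta^2\,dQ_1=e$. The Cauchy–Schwarz inequality gives

$$\kappa(\theta)\le\Big|\int\tau_rZ_\theta\,dQ_1\Big|+\Big|\int\big(\tau_r-\kappa(\theta)\big)\,dQ_\theta\Big|\le(\sqrt e+1)\sqrt{R_r}.$$

The choice $\tau=0$ gives $R_r\le\kappa(\theta)^2$. Therefore

$$\frac{\delta^{2-4\alpha}}{8\alpha^2}\le R\le\delta^{2-4\alpha}\Big(\frac1{\alpha^2}+\frac2{1-2\alpha}\Big). \tag{5.1}$$

Next we prove that $R$ is a lower bound. Let $T_n$ be any estimator, and fix $r$ and a finite set $\Theta'\subset\Theta_r$. Let $L_n$ be $a_n(T_n-p(z))$ clipped to $[-r^\alpha/\alpha,r^\alpha/\alpha]$. Let $\bar L_n$ be its conditional expectation under $P$ given the restriction of $N_n$ to $(0,r]$. For $\theta\in\Theta'$ and large $n$, the function $\chi_{n,\theta}$ belongs to $\mathscr U_n$, and $a_n(p_{n,\theta}(z)-p(z))$ lies in the clipping interval. Theorem 4 and Jensen's inequality give

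$$\begin{aligned}M_n(T_n)&\ge E\big(L_n-\kappa(\theta)\big)^2Z_\theta(N_n)+o(1)\\&\ge E\big(\bar L_n-\kappa(\theta)\big)^2Z_\theta(N_n)+o(1)=\rho(\bar L_n,\theta)+o(1).\end{aligned}$$

So $\liminf M_n(T_n)$ is at least the minimax risk over $\Theta'$. Taking the supremum over $\Theta'$ and $r$ yields

$$\liminf_{n\to\infty}M_n(T_n)\ge R . \tag{5.2}$$

This argument uses only densities that satisfy (A).

We now construct estimators that match (5.2). Put $\varepsilon=1/\log n$ and $n_0=\lceil\sqrt n\rceil$. Estimate $h(0+)$ and $\lambda$ by

$$\hat h=\frac{\#\{j\le n_0:|X_j|<\varepsilon\}}{n_0\varepsilon},\qquad\hat\lambda=\frac{\#\{j\le n_0:z-\varepsilon<Y_j<z\}}{n_0\varepsilon},$$

each clipped to $[\varepsilon,1/\varepsilon]$. Let $\hat a_n$ be the result of substituting them into $a_n$. For $1\le r\le\log\log n$ set $v=r/(n\hat\lambda)$.

Form the local U-statistic with bandwidth $b=\varepsilon^2/n$ from the observations with $j>n_0$. Replace by zero every summand that involves some $Y_j\ge z-v$, and call the result $\tilde p$. Let $\hat N$ consist of the points $n\hat\lambda(z-Y_j)$, $j>n_0$, that fall into $(0,r]$. Our estimator is

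$$\hat p^{(r)}=\tilde p+\frac1{\hat a_n}\Big(\frac{r^\alpha}\alpha+\tau_r(\hat N)\Big). \tag{5.3}$$

It does not depend on $f$. The bounds that follow hold for large $n$, uniformly in $\chi\in\mathscr U_n$ and $1\le r\le\log\log n$. Put

$$\omega_n=\varepsilon+\sup_{0<y\le\varepsilon}\big(|h(y)-h(0+)|+|g(z-y)-\lambda|\big),$$

which tends to zero. Before clipping, $\hat h$ and $\hat\lambda$ have bias at most $\omega_n$ and variance at most $C/(n_0\varepsilon)$ under $P_\chi$. Let $B_n$ be the event that both have error at most $2\omega_n$. Chebyshev's inequality gives

$$P_\chi(B_n^c)\le Cn^{-1/2}\log^3n . \tag{5.4}$$

We condition on the first $n_0$ observations, so that $v$ is fixed and $2b\le v\le z/4$. In a nonzero summand of the local U-statistic, at most one $Y_j$ is at least $z-v$. Therefore

$$E_\chi\tilde p=\int\Big(p_\chi(z-bs)-E_\chi\psi^\chi_{z-bs}\mathbf 1[Y\ge z-v]\Big)k(s)\,ds .$$

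Write $D_\chi=E_\chi\psi\mathbf 1[Y\ge z-v]$. We apply (2.3) and (2.5) to the first term. To the second we apply (2.3), (2.6) and the boundedness of $g$ on $[z/2,2z]$. This gives

$$E_\chi\tilde p=p_\chi(z)-D_\chi+O(b^\alpha+n^{-1/2})=p_\chi(z)-D_\chi+o(1/a_n). \tag{5.5}$$

Under $P_\chi$ the density of $Y$ is at most $2g$. So the kernel of $\tilde p$ has second moment at most $C/b$, and its projection satisfies $|K_1(y)|\le C(z-y)^{\alpha-1}\mathbf 1[y<z-v]$. From (2.2) and (2.7),

$$a_n^2\operatorname{Var}_\chi\tilde p\le Ca_n^2\Big(\frac{v^{2\alpha-1}}n+\frac1{n^2b}\Big)\le C(r/\hat\lambda)^{2\alpha-1}+o(1). \tag{5.6}$$

Set $\theta(u)=1+\chi(z-u/(n\hat\lambda))$ for $0<u\le r$. On $B_n$ the mean measure of $\hat N$ has density $\theta\cdot(1+O(\omega_n))$, and $a_n/\hat a_n=1+O(\omega_n)$. Also $H=H(0+)(1+O(\omega_n))$ on $(0,v]$, because $v^\beta\le\varepsilon$. A change of variables gives, on $B_n$,

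$$a_nD_\chi=\frac{r^\alpha}\alpha+\kappa(\theta)+O(r^\alpha\omega_n).$$

By (P1) and (P2), the law of $\hat N$ is then within $Cr\omega_n$ of $Q_\theta$ restricted to $(0,r]$. Hence

$$E_\chi\big(\tau_r(\hat N)-\kappa(\theta)\big)^2\le R+Cr^2\omega_n .$$

We combine these bounds with (5.5), (5.6) and Minkowski's inequality. On $B_n$ the conditional risk satisfies

$$a_n\Big(E_\chi\big(\hat p^{(r)}-p_\chi(z)\big)^2\Big)^{1/2}\le\big(R+Cr^2\omega_n\big)^{1/2}+Cr\omega_n+Cr^{\alpha-1/2}+o(1). \tag{5.7}$$

Outside $B_n$, the left side of (5.7) is bounded by a power of $\log n$. This follows from (2.1), (5.5), (5.6), the bound on $\tau_r$, and the clipping of $\hat h$ and $\hat\lambda$. By (5.4) the contribution of $B_n^c$ to the risk tends to zero. Thus the right side of (5.7) also bounds $M_n(\hat p^{(r)})^{1/2}$.

If the limits in (A) are approached at a Hölder rate, then $\omega_n$ is bounded by a negative power of $\log n$, and the right side of (5.7) tends to $\sqrt R$ for $r=\log\log n$. With (5.2) we obtain our second main result.

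**Theorem 6.** *Assume (A), $\nu>2(m-1)$ and $0<\delta<1$. Then*

$$\lim_{n\to\infty}n^{2\alpha}\inf_T\sup_{\chi\in\mathscr U_n}E_\chi\big(T-p_\chi(z)\big)^2=R\,A^2\lambda^{2-2\alpha},$$

*where the infimum is over all estimators, and $R$ depends only on $\alpha$ and $\delta$ and satisfies (5.1). The estimators (5.3) satisfy*

$$\lim_{r\to\infty}\limsup_{n\to\infty}M_n(\hat p^{(r)})=R .$$

*If in addition $|h(y)-h(0+)|+|g(z-y)-\lambda|=O(y^s)$ as $y\downarrow0$ for some $s>0$, then $M_n(\hat p^{(r)})\to R$ for $r=\log\log n$.*

The dependence of (5.3) on $\delta$ cannot be avoided. If an estimator attained $R$ for every $\delta$, then (5.1) would give $a_n(T_n-p(z))\to0$ in probability under $P$, and by contiguity under each $P_{n,\theta}$. This implies $\liminf M_n(T_n)\ge\sup_\Theta\kappa^2=\infty$.

It remains to see whether a local U-statistic can attain $R$. Fix a kernel and a bandwidth sequence, and suppose that $M_n(\hat p_b(z))\to\bar R<\infty$ along a subsequence. We show that $\bar R>R$. Passing to a further subsequence, we may assume

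$$n\lambda b\to\eta\in[0,\infty],\qquad a_n\big(E\hat p_b(z)-p(z)\big)\to d\in\mathbb R .$$

Put $\ell_n(u)=(a_n/n)\bar\psi_b(z-u/(n\lambda))$. If $\eta<\infty$, then (4.2) and the continuity of translation in $L_1$ show that $\ell_n$ converges in $L_1(0,r)$, for every $r$, to

$$\ell(u)=\int(u-\eta s)^{\alpha-1}\mathbf 1[u>\eta s]\,k(s)\,ds .$$

If $\eta=\infty$, the same holds with $\ell=0$, because $|\ell_n|\le C(nb)^{\alpha-1}$.

Let $\theta\in\Theta$. By (2.5), the bias of $\hat p_b(z)$ under $P_{n,\theta}$, multiplied by $a_n$, converges to

$$\Delta(\theta)=d+\int\ell\,(\theta-1)\,du-\kappa(\theta).$$

By (2.6), the version of $\ell_n$ computed under $P_{n,\theta}$ differs from $\ell_n$ by $O(a_n/n)$ in $L_1$. By (2.7), the variance of $\hat p_b(z)$ is at least that of its projection. The mean of $K_1$ is bounded and $a_n^2/n\to0$, so Fatou's lemma gives

$$\liminf a_n^2\operatorname{Var}_{n,\theta}\hat p_b(z)\ge\int_0^\infty\ell^2\theta\,du .$$

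It follows that

$$\int_0^\infty\ell^2\theta\,du+\Delta^2(\theta)\le\bar R,\qquad\theta\in\Theta . \tag{5.8}$$

Since $\kappa$ is unbounded, $\ell$ does not vanish almost everywhere. Choose $r_0$ with $\int_0^{r_0}\ell^2\,du>0$. For $r>r_0$ put

$$V_0=\int_0^{r_0}\ell\,(dN-du),\qquad V_1=\int_{r_0}^r\ell\,(dN-du).$$

By (5.8), the estimator $d+V_0+V_1$ has risk at most $\bar R$ on $\Theta_r$. Under $Q_\theta$ the variables $V_0$ and $V_1$ are independent, so this risk equals

$$\operatorname{Var}_\theta V_1+E_\theta(V_0-c_\theta)^2,\qquad c_\theta=E_\theta V_0-\Delta(\theta).$$

Here $|c_\theta|\le B=\delta\int_0^{r_0}|\ell|\,du+\sqrt{\bar R}$. Clipping $V_0$ to $[-B,B]$ therefore lowers the risk by at least $E_\theta(|V_0|-B)_+^2$.

The variable $V_0$ is a shifted nondegenerate compound Poisson variable and hence unbounded. On $(0,r_0]$, the density of $Q_\theta$ with respect to $Q_1$ is at least $(1-\delta)^{N(0,r_0]}e^{-\delta r_0}$. So the gain is bounded below by a positive number $c$ that depends neither on $\theta$ nor on $r$. We obtain $R_r\le\bar R-c$ for all $r>r_0$, and thus $R<\bar R$. This proves our last result.

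**Theorem 7.** *Assume (A), $\nu>2(m-1)$ and $0<\delta<1$. For every bounded kernel $k$ vanishing outside $[-1,1]$ and every non-random bandwidth sequence $b\to0$,*

$$\liminf_{n\to\infty}M_n\big(\hat p_b(z)\big)>R .$$
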